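# Regression Fixed Point Clusters: A Criterion Function and a Short Consistency Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hennig (2000) showed that an attracting Least Squares Fixed Point Cluster of a distribution is almost surely a limit of Fixed Point Clusters of the samples. This paper gives a short proof. The fixed point map increases an explicit continuous function of the regression parameter and the error variance, so the clusters can be obtained by maximization. The only limit theorem needed is the strong law of large numbers for bounded variables. The moment, boundary and collinearity assumptions of the original theorem are not needed for the limit statement. The same function gives finite convergence of the fixed point algorithm. The original claim that clusters exist at every sample size needs a small correction, and the exact condition for it is given.

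## 1 Introduction

Fit a linear regression to a subset of a dataset, and call a point an outlier if its squared residual exceeds $c$ times the estimated error variance. If the non-outliers are just the subset one started with, this subset is a Fixed Point Cluster (FPC). The same definition can be made for a distribution. The main theorem of Hennig (2000, Theorem 5.3) says that attracting FPCs of a distribution are estimated consistently by FPCs of the data.

The difficulty is that the fixed point map of a dataset is discontinuous, so closeness to a contraction does not give it a fixed point. Hennig first proves that its iteration terminates. He then shows that the map converges uniformly to its population version. This requires Vapnik–Chervonenkis classes, covering numbers, continuity results from his dissertation, and uniform bounds on the location and separation of least squares minimizers. Finally he traps the iteration in a small ball (his Sections 11.1–11.5).

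The limit statement is proved here without any of these steps. Section 2 explains the idea and its relation to earlier work. Section 3 contains the definitions and the one lemma that is needed. The consistency theorem is stated in Section 4 and applied to two contamination models in Section 5. Section 6 concludes. The proofs are collected in Section 7, where Sections 7.1 and 7.3 contain the whole proof of the limit statement.

The following notation is used. Data points are $(x,y)$ with $x\in\mathbb R^p\times\{1\}$ and $y\in\mathbb R$, and $r_\beta:=y-x'\beta$ is the residual. The error variance is written $s$ instead of $\sigma^2$, with $\theta=(\beta,s)$ and $\Theta:=\mathbb R^{p+1}\times(0,\infty)$. The tuning constant $c>1$ is fixed. $B_\epsilon(\theta)$ is a closed Euclidean ball, $a_+:=\max(a,0)$, and $Ph:=\int h\,dP$. $P_n$ is the empirical distribution of the first $n$ points. "Almost surely" (a.s.) refers to an i.i.d. sequence with distribution $P$. Numbers prefixed by H refer to Hennig (2000).

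## 2 Fixed points, M-estimators and criterion functions

For fixed $s$, refitting by least squares on the points with $r_\beta^2\le cs$ does not decrease $P_n(c-r_\beta^2/s)_+$. This is the known ascent property of the mean shift with the Epanechnikov kernel. See Comaniciu and Meer (2002) and Huang, Fu and Sidiropoulos (2018) for location, and Yamasaki and Tanaka (2020) for regression. I use their device of a lower bound that touches the criterion at the current parameter. Local optima of redescending M-criteria were proposed as regression clusters by Morgenthaler (1990), and Müller and Garlipp (2005) proved consistency results for them.

An FPC, however, estimates its own scale. For this reason Hennig (2000, Section 2) gives up the description by a criterion. But a criterion can be recovered by multiplying with a suitable power of $s$. Suppose that a subset has mass $m$ and squared residuals with integral $R$. For $\gamma>0$, the function $s^{-\gamma}(cm-R/s)$ is largest at $s=\frac{\gamma+1}{c\gamma}\cdot\frac Rm$. This is the residual variance $R/m$ exactly if $\gamma+1=c\gamma$. From now on, therefore,

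$$\gamma:=\frac1{c-1}.$$

Criteria of the form "power of the scale times a kernel average" occur, with a Gaussian kernel, in the approach of Windham (1995) and Fujisawa and Eguchi (2008). The closest precursor is in Hennig's own proof of Theorem H3.2. There the variance of a subset of size $N$ is multiplied by a product of order $N^{1-c}$, and the result is shown to decrease during the iteration. That statistic is defined on data subsets. The criterion used here is defined on the parameter space and also for distributions, so the classical consistency argument for extremum estimators (Wald 1949, Jennrich 1969) applies to it.

Journal accounts of FPCs are Hennig (2002, 2003). I did not have their texts at hand, and the comparisons here refer to Hennig (2000). I know of no earlier proof of the theorem by a different route.

## 3 Fixed Point Clusters and their criterion

Sections 3.1 and 3.2 restate Definitions H3.1 and H3.3. For $\theta=(\beta,s)$ with $s\ge0$, let $w_\theta:=1[r_\beta^2\le cs]$.

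### 3.1 Datasets

Consider points $(x_i,y_i)$, $i=1,\dots,n$. For $w\in\{0,1\}^n$ let $n(w):=\sum_i w_i$, and let $\mathbf X(w)$ be the matrix of the rows $x_i'$ with $w_i=1$. If $n(w)>p+1$ and $\mathbf X(w)$ has rank $p+1$, the *fit* of $w$ is $(b,t)$, where

$$b:=\arg\min_\beta\sum_i w_i(y_i-x_i'\beta)^2,\qquad t:=\frac{\sum_i w_i(y_i-x_i'b)^2}{n(w)-p-1}.$$

Identify $w_\theta$ with the vector of its values at the data points. Let $f_n(\theta)$ be the fit of $w_\theta$ if it exists, and $(\beta,\infty)$ otherwise.

**Definition 3.1** *If $f_n(\theta)=\theta$, then $w_\theta$ is a* **Least Squares Fixed Point Cluster Vector** *(LS-FPCV) with parameter $\theta$.*

Hennig also counts exact fits of $p+1$ points, where $t=0/0$, as clusters. Excluding them only strengthens the existence results below.

### 3.2 Distributions

Let $w$ be a measurable indicator function. Suppose that $\beta\mapsto Pwr_\beta^2\in[0,\infty]$ has a unique minimizer $b$, which forces $Pw>0$. Then the *fit* of $w$ is $(b,\,Pwr_b^2/Pw)$. Let $f_P(\theta)$ be the fit of $w_\theta$ if it exists, and $(\beta,\infty)$ otherwise.

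**Definition 3.2** *If $f_P(\theta)=\theta$, then $w_\theta$ is a* **Least Squares Fixed Point Cluster Indicator** *(LS-FPCI) of $P$.*

### 3.3 The criterion and the fixed point algorithm

For $\theta\in\Theta$ define

$$h_\theta:=s^{-\gamma}\Big(c-\frac{r_\beta^2}{s}\Big)_+,\qquad L_P(\theta):=Ph_\theta,\qquad L_n(\theta):=P_nh_\theta-\frac{c(p+1)}{n}\,s^{-\gamma}.$$

The last term accounts for the degrees of freedom in the variance estimator. The function $h_\theta$ is continuous in $(\theta,x,y)$, and $0\le h_\theta\le cs^{-\gamma}$. Hence $L_n$ and $L_P$ are finite and continuous on $\Theta$, whatever $P$ is.

**Lemma 3.3 (Ascent)** *Let $(L,f)$ be $(L_P,f_P)$ or $(L_n,f_n)$. If $\theta$ and $f(\theta)$ are distinct points of $\Theta$, then $L(f(\theta))>L(\theta)$.*

The fixed point algorithm starts from some $w^0\in\{0,1\}^n$ with $n(w^0)>p+1$. For $j=0,1,\dots$ it computes the fit $\theta^j$ of $w^j$ and sets $w^{j+1}:=w_{\theta^j}$. Theorem H3.2 follows quickly from the lemma.

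**Corollary 3.4 (Convergence)** *Suppose that $\mathbf X(w)$ has rank $p+1$ whenever $n(w)>p+1$. Then the algorithm is well defined and reaches an LS-FPCV after finitely many steps.*

## 4 Consistency of the cluster vectors

Let $w_{\theta_0}$ be an LS-FPCI of $P$ with $\theta_0=(\beta_0,s_0)$ and $s_0>0$. Assume that there are $\epsilon_0>0$ and $0\le\alpha<1$ with

$$f_P\big(B_\epsilon(\theta_0)\big)\subseteq B_{\alpha\epsilon}(\theta_0)\qquad\text{for all }0<\epsilon\le\epsilon_0. \tag{4.1}$$

These are the assumptions (H5.5) and (H5.6). By decreasing $\epsilon_0$, one may suppose $\epsilon_0<s_0$.

**Theorem 4.1 (Consistency)** *Let $P$ be any distribution with an LS-FPCI $w_{\theta_0}$, $\theta_0\in\Theta$, that satisfies (4.1).*

*(a) Almost surely there are, for all large $n$, LS-FPCVs of the first $n$ points whose parameters $\theta_n$ converge to $\theta_0$.*

*(b) In (a), "all large $n$" can be replaced by "all $n>p+1$" if and only if*

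$$P\{x'z=0\}=0\qquad\text{for all }z\in\mathbb R^{p+1}\setminus\{0\}. \tag{4.2}$$

Theorem H5.3 makes three further assumptions. With $C:=B_{\epsilon_0}(\theta_0)$ and $V:=\bigcup_{\theta\in C}\{w_\theta=1\}$, they are:

- (H5.1): $P\{r_\beta^2=cs\}=0$ for all $\theta\in C$.
- (H5.2): $P(\{x'z=0\}\cap V)=0$ for all $z\ne0$.
- (H5.3): $y^2$ and $\|x\|^2$ are integrable over $V$.

Part (a) needs none of them.

The conclusion of Theorem H5.3 is stated for all $n>p+1$. Its proof applies Theorem H3.2 to the whole sample, which uses (H5.2) without the restriction to $V$, that is, (4.2). With the restriction, the claim can fail for small $n$ (Example 5.1). By part (b), Theorem 4.1 gives the printed conclusion in every case in which it is true.

**Remark 4.2** *The assumptions on $\theta_0$ enter the proof only in Step 1, which shows that $\theta_0$ is a strict local maximizer of $L_P$. Hence (a) and (b) hold for every strict local maximizer $\theta_0\in\Theta$ of $L_P$.*

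## 5 Two contamination models

This section is not used in the proof of Theorem 4.1. The first model shows why the theorem is divided into two parts.

**Example 5.1** Let $p=1$. Under $P_1$, let $x=(v,1)'$ with $v$ uniform on $[0,1]$, and let $y=\pm1$ with equal probabilities, independently of $x$. Let $P^*$ be the point mass at $x=(0,1)'$, $y=2\sqrt c$. Put $P:=\frac12P_1+\frac12P^*$, $\beta_0:=0$ and $s_0:=1$.

For all $\theta$ in a small ball $C$ around $\theta_0$, one has $r_\beta^2<cs$ on the support of $P_1$ and $r_\beta^2>cs$ at the atom. Thus $f_P\equiv\theta_0$ on $C$, and (4.1) and (H5.1)–(H5.3) hold. But with probability $1/8$ the first three points all equal the atom. Then no $\mathbf X(w)$ has rank 2, and there is no LS-FPCV for $n=3$.

The second model is a normal regression with separated contamination.

**Corollary 5.2 (Contaminated normal regression)** *Let $c>3$ and $P=(1-\rho)P_1+\rho P^*$ with $0\le\rho<1$. Under $P_1$, let $y=x'\beta_1+\sigma_1u$, where $\sigma_1>0$ and $u$ is standard normal and independent of $x$. Assume $P_1\{x'z=0\}<1$ for all $z\ne0$.*

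*There is a unique $k>0$ with $E(u^2\mid u^2\le ck)=k$. If $P^*w_\theta=0$ for all $\theta$ near $\theta_0:=(\beta_1,k\sigma_1^2)$, then (a) and (b) of Theorem 4.1 hold.*

Hennig obtains consistency in this model by verifying (4.1) in Lemma H6.3. That lemma assumes third moments of $x$ and an inequality for $k$ that is checked numerically. Neither is needed here.

## 6 Conclusion

An attracting LS-FPCI is a strict local maximizer of the expectation of a bounded continuous function. Nearby maximizers of the sample criterion yield LS-FPCVs. Consistency therefore follows as for an ordinary M-estimator. The uniform convergence of $f_n$ to $f_P$ (Lemma H5.1) is neither used nor reproved. It keeps its separate use of showing where LS-FPCVs cannot occur.

## 7 Proofs

### 7.1 Proof of Lemma 3.3

For an indicator function $w$ in the case $(L_P,f_P)$, put

$$m(w):=Pw,\qquad R_w(\beta):=Pwr_\beta^2.$$

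For an indicator vector $w$ in the case $(L_n,f_n)$, put

$$m(w):=\frac{n(w)-p-1}{n},\qquad R_w(\beta):=\frac1n\sum_i w_i(y_i-x_i'\beta)^2.$$

In both cases the fit of $w$ exists if and only if $m(w)>0$ and $R_w$ has a unique minimizer $b$. It then equals $(b,R_w(b)/m(w))$. Define on $\Theta$

$$g_w(\beta,s):=s^{-\gamma}\Big(c\,m(w)-\frac{R_w(\beta)}{s}\Big),$$

with value $-\infty$ if $R_w(\beta)=\infty$. Pointwise, $w\cdot(c-r_\beta^2/s)\le(c-r_\beta^2/s)_+$, with equality for $w=w_\theta$. Averaging gives

$$g_w(\theta)\le L(\theta)\ \text{ for all }w,\qquad g_{w_\theta}(\theta)=L(\theta). \tag{7.1}$$

If $R_w(\beta)<\infty$, then $\gamma+1=c\gamma$ gives

$$\frac{\partial}{\partial s}g_w(\beta,s)=c\gamma\,s^{-\gamma-2}\big(R_w(\beta)-m(w)\,s\big). \tag{7.2}$$

Now let $w:=w_\theta$ and $f(\theta)=(b,t)\in\Theta$. Then

$$L(\theta)=g_w(\beta,s)\le g_w(b,s)\le g_w(b,t)\le L(f(\theta)).$$

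The outer relations are (7.1). The first inequality holds because $b$ is the unique minimizer of $R_w$, and it is strict unless $\beta=b$. The second holds because, by (7.2), the derivative of $g_w(b,\cdot)$ at $s$ has the sign of $t-s$. It is strict unless $s=t$. ∎

### 7.2 Proof of Corollary 3.4

Suppose $n(w^j)>p+1$, so that $\theta^j=(\beta^j,s^j)$ exists. If $s^j=0$, then $w^{j+1}$ indicates all points on the hyperplane $y=x'\beta^j$. These include the points of $w^j$, so $\theta^{j+1}$ exists and equals $\theta^j$. If $s^j>0$, then (7.1) gives

$$g_{w^{j+1}}(\theta^j)\ge g_{w^j}(\theta^j)=(c-1)\,m(w^j)\,(s^j)^{-\gamma}>0,$$

hence $m(w^{j+1})>0$. By induction all $\theta^j$ exist, and $\theta^{j+1}=f_n(\theta^j)$.

If $\theta^{j+1}\ne\theta^j$ for all $j$, then all $\theta^j$ lie in $\Theta$, and $L_n(\theta^j)$ increases strictly by Lemma 3.3. This is impossible, since there are only finitely many fits. ∎

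### 7.3 Proof of Theorem 4.1 (a)

Let $K:=B_{\epsilon_0}(\theta_0)\subset\Theta$.

**Step 1: $\theta_0$ is the only maximizer of $L_P$ on $K$.**

A maximizer exists by continuity. If $\theta\in K\setminus\{\theta_0\}$, then (4.1) with $\epsilon=\|\theta-\theta_0\|$ shows that $f_P(\theta)$ lies in $K$ and differs from $\theta$. By Lemma 3.3, $\theta$ is not a maximizer.

**Step 2: Almost surely, maximizers of $L_n$ on $K$ converge to $\theta_0$.**

This is the standard argument. For $\delta>0$ let

$$\omega_\delta:=\sup\{|h_\theta-h_\eta|:\ \theta,\eta\in K,\ \|\theta-\eta\|\le\delta\}.$$

As suprema of continuous functions of $(x,y)$, the $\omega_\delta$ are measurable. They are uniformly bounded, and they tend to 0 pointwise as $\delta\to0$ because $K$ is compact. Thus $P\omega_\delta\to0$. For a finite $\delta$-net $N\subset K$,

$$\sup_{\theta\in K}|P_nh_\theta-Ph_\theta|\le\max_{\eta\in N}|P_nh_\eta-Ph_\eta|+P_n\omega_\delta+P\omega_\delta.$$

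By the strong law of large numbers, the right side tends to $2P\omega_\delta$ a.s. Let $\delta\to0$ along a sequence, and note that $L_n(\theta)-P_nh_\theta=O(1/n)$ uniformly on $K$. It follows that

$$\Delta_n:=\sup_K|L_n-L_P|\to0\quad\text{a.s.}$$

Fix a data sequence with $\Delta_n\to0$. The maximizers of $L_n$ on $K$ form a nonempty compact set. Let $\theta_n=(\beta_n,s_n)$ be one of largest norm. Since $L_P(\theta_n)\ge L_P(\theta_0)-2\Delta_n$, every accumulation point of $(\theta_n)$ maximizes $L_P$ on $K$. By Step 1, $\theta_n\to\theta_0$.

**Step 3: $f_n(\theta_n)=\theta_n$ for large $n$.**

Since $L_P\ge0$ and its maximizer on $K$ is unique, $L_P(\theta_0)>0$. So for large $n$, the point $\theta_n$ is interior to $K$ and $L_n(\theta_n)>0$. With $w:=w_{\theta_n}$, (7.1) gives

$$g_w(\theta)\le L_n(\theta)\le L_n(\theta_n)=g_w(\theta_n)\qquad\text{for all }\theta\in K. \tag{7.3}$$

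This has three consequences.

1. Since $g_w(\theta_n)>0$, one has $m(w)>0$, that is, $n(w)>p+1$.
2. $\mathbf X(w)$ has rank $p+1$. Otherwise take $z\neq0$ with $\mathbf X(w)z=0$, so small that both points $(\beta_n\pm z,s_n)$ lie in $K$. At both of them $g_w$ equals $g_w(\theta_n)$, so both maximize $L_n$ on $K$ by (7.3). One of them has larger norm than $\theta_n$, a contradiction.
3. The smooth function $g_w$ has a local maximum at $\theta_n$, so its gradient vanishes there. The $\beta$-components give the normal equations $\nabla R_w(\beta_n)=0$. The $s$-component gives $s_n=R_w(\beta_n)/m(w)$ by (7.2).

Together these say that $\theta_n$ is the fit of $w_{\theta_n}$. ∎

### 7.4 Proof of Theorem 4.1 (b)

Assume (4.2). By independence, an $x_i$ lies in the span of at most $p$ given other $x_j$ with probability zero. So a.s. any $p+1$ of the $x_i$ are linearly independent. Corollary 3.4 with $w^0=(1,\dots,1)$ then gives an LS-FPCV for each of the finitely many $n>p+1$ not covered by (a).

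Conversely, let $P\{x'z=0\}>0$ for some $z\ne0$. With positive probability, $x_i'z=0$ for all $i\le p+2$. Then for $n=p+2$ no $\mathbf X(w)$ has rank $p+1$, and there is no LS-FPCV. ∎

### 7.5 Proof of Corollary 5.2

I show that $k$ is well defined and that $\theta_0$ is the only maximizer of $L_{P_1}$ on $\Theta$. Since $L_P=(1-\rho)L_{P_1}$ near $\theta_0$, Remark 4.2 then applies. By Fubini's theorem,

$$L_{P_1}(\beta,s)=s^{-\gamma-1}\int_0^{cs}P_1\{r_\beta^2\le t\}\,dt. \tag{7.4}$$

Given $x$, the residual $r_\beta$ is normal with mean $x'(\beta_1-\beta)$ and variance $\sigma_1^2$. The probability that it falls into $[-\sqrt t,\sqrt t]$, $t>0$, is strictly largest when the mean is 0. For $\beta\ne\beta_1$ the mean is nonzero with positive probability, so $L_{P_1}(\beta,s)<L_{P_1}(\beta_1,s)$.

Let $w:=w_{(\beta_1,s)}$, $m:=P_1w$ and $R:=P_1wr_{\beta_1}^2$. For $\beta=\beta_1$, the integral in (7.4) equals $csm-R$ and has derivative $cm$ with respect to $s$. Therefore $\frac{d}{ds}L_{P_1}(\beta_1,s)=c\gamma s^{-\gamma-2}(R-ms)$. This has the sign of $q(s)-1$, where

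$$q(s):=\frac{R}{ms}=c\,\frac{\int_0^1v^2e^{-\lambda v^2}dv}{\int_0^1e^{-\lambda v^2}dv},\qquad\lambda:=\frac{cs}{2\sigma_1^2}.$$

The derivative of the quotient of integrals with respect to $\lambda$ is minus the variance of $v^2$ under the density proportional to $e^{-\lambda v^2}$ on $[0,1]$. So $q$ is continuous and strictly decreasing. Moreover $q(0+)=c/3>1$, and $q(s)\le\sigma_1^2/(ms)\to0$ as $s\to\infty$. Hence $q(s)=1$ has exactly one solution, and it is the only maximizer of $L_{P_1}(\beta_1,\cdot)$. With $s=k\sigma_1^2$, this equation is the one defining $k$. ∎
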